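# The Cost of Evaluation Noise in Local Search for Neural Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural architecture search (NAS) explores a graph of architectures whose losses are observed with noise. White, Nolen and Savani found that plain hill-climbing beats far more elaborate methods once this noise is reduced, and asked how much of the difficulty of NAS is due to noise. We answer the worst-case form of their question. Take an instance that hill-climbing solves quickly without noise, and give each architecture one independent, persistent error. We determine the exponent of the number of evaluations that the best algorithm then needs. With $s$ neighbors per architecture, improvements of size $\Delta$, and Gaussian errors of standard deviation $\sigma$, this number is

$$\exp\Big(\big(\tfrac{2\sqrt2}{3}+o(1)\big)\,\tfrac{\sigma}{\Delta}\,(\log s)^{3/2}\Big).$$

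A general formula covers a class of log-concave noise laws. The upper bound comes from a new algorithm and holds for every search space and landscape. The lower bound holds for every algorithm on Hamming graphs. We also show that *(1)* on short descents, hill-climbing works up to exactly the noise level beyond which no algorithm has near-linear cost, and *(2)* on unimodal landscapes, continuing past local minima is optimal up to a constant factor in the exponent.

## 1 Introduction

Many NAS algorithms minimize a loss over a finite set of architectures by training one candidate at a time. Training is random, so the recorded loss differs from the expected loss. The error usually persists for the whole search: an architecture is trained once and the result is stored, or a tabular benchmark supplies only a few seeds.

White, Nolen and Savani [2021] asked how much of the complexity of NAS comes from this noise. In their experiments, reducing the noise removed many local minima and let hill-climbing outperform sophisticated competitors. They concluded that a more consistent training pipeline is as valuable as a new search algorithm. Their theory describes hill-climbing alone, under a probabilistic model of the landscape. It leaves open whether a better algorithm could make the noise harmless.

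In this work, we settle that question in the minimax sense. Without noise, hill-climbing reaches an architecture that is no worse than its starting point and that no single edit improves by $\Delta$. Each step costs at most $s$ evaluations. We show that under persistent noise $\xi$, the cost of the same guarantee is $Q^{1+o(1)}$, where

$$Q=s\prod_{j\ge1}\max\big\{1,\;s\Pr(|\xi|>j\Delta)\big\}. \tag{1}$$

Up to lower-order factors, the product is the peak number of paths along which pure noise imitates a descent of slope $\Delta$. No algorithm can avoid paying for these paths. The harder direction is that no landscape costs more, even though the algorithm repeatedly meets noise that it has already used to make decisions.

**Our contributions.**

- We prove matching upper and lower bounds with the exponent in (1). The upper bound needs no smoothness, additivity or distributional model of the landscape.
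- We locate a sharp threshold, $\sigma\sim\Delta/\sqrt{2\log s}$ for Gaussian noise. Below it, hill-climbing completes short descents with $s^{1+o(1)}$ evaluations. Above it, no algorithm does. We also determine how averaging over seeds changes the exponent.
- We bound the cost of the `continue_at_min` variant of White et al. on every landscape and for every continuous noise law. On unimodal landscapes its exponent is optimal up to a constant factor.

## 2 Related Work

The query complexity of noiseless local search was studied by Aldous [1983], Aaronson [2006] and Brânzei et al. [2023], among others. Our unimodal hard instance uses the standard construction from this literature, a hidden descending path inside a cone. There the difficulty comes from the length of the path. Our paths are short, and the difficulty comes from noise.

Persistent noise has mostly been analyzed on specific objectives. An additive landscape with frozen noise is the Rough Mount Fuji model [Neidhart et al., 2014; Park et al., 2016]. Friedrich et al. [2022] and Lengler et al. [2024] prove that particular elitist heuristics fail on randomly perturbed additive landscapes, and the former show that a distribution-based method succeeds. Hassidim and Singer [2017] treat submodular objectives. Boczkowski et al. [2016] study trees with permanently faulty directional advice. Heuristic search with independent random errors is analyzed by Pearl [1984], and recently for greedy best-first search by Asai [2026].

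The closest statistical work is by Arias-Castro et al. [2008], who find the signal strength at which a hidden path in a tree becomes detectable when every vertex is observed. Our threshold has the same form as theirs. We ask how many adaptive evaluations are needed, and we allow arbitrary landscapes. To our knowledge, the minimax exponent for this problem was not known.

Our algorithm borrows three ideas. Pruning paths against a linear barrier goes back to Karp and Pearl [1983]. Restarting from a random survivor resembles the method of Aldous and Vazirani [1994]. Randomizing tests so that noise can be reused is related to sprinkling in percolation [Ajtai et al., 1982] and to adaptive data analysis [Dwork et al., 2015].

## 3 Preliminaries

A search space is a finite set $A$ with a symmetric neighborhood function $N$ satisfying $|N(v)|\le s$. The *Hamming graph* has $A=\{1,\dots,q\}^d$, with neighbors differing in one coordinate, so $s=d(q-1)$. NAS-Bench-201 has this form.

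An instance consists of a loss $\ell:A\to\mathbb R$ and a start $v_0$. Evaluating $v$ returns

$$Y_v=\ell(v)+\xi_v,$$

where the errors $\xi_v$ are i.i.d. and drawn once. An algorithm may be randomized, may evaluate any vertex, and has unlimited computation.

Fix $\Delta>0$. A vertex $v$ is a *$\Delta$-local minimum* if no neighbor has loss at most $\ell(v)-\Delta$. A *solution* is a $\Delta$-local minimum with $\ell(v)\le\ell(v_0)$. An algorithm *finds* a vertex when it evaluates it; we discuss returning a vertex at the end of Section 4. An instance has *depth at most $D$*, for an integer $D\geq1$, if $\ell(v_0)-\min\ell\le D\Delta$. It is *unimodal* if its only $\Delta$-local minimum is the global minimum.

*Hill-climbing* evaluates all neighbors of the current vertex and moves to the one with the smallest $Y$, as long as this is an improvement. Without noise it finds a solution within $1+sD$ evaluations. *Best-first search* repeatedly takes the evaluated, unexpanded vertex with the smallest $Y$ and *expands* it by evaluating its neighbors. This is our formalization of `continue_at_min`.

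**Notation.** Put $I(t)=-\log\Pr(|\xi|>t)$. The noise is *regular* if it has a symmetric log-concave density and $I(2t)\le C_0I(t)<\infty$ for all $t\geq0$, with a fixed constant $C_0$. Gaussian, Laplace and logistic noise of any scale are regular. We assume regular noise except in Theorem 4.5. Define $\omega$, $\kappa$ and $\psi$ by

$$\Pr(|\xi|>\omega)=\frac1s,\qquad \kappa=\frac{\omega}{\Delta},\qquad \psi(x)=\frac{I(x\omega)}{\log s}.$$

Thus $\omega$ is the typical largest error in one neighborhood, and $\kappa$ is the number of improving steps that such an error can hide. With $x_+=\max\{x,0\}$, let

$$E(\kappa)=1+\sum_{j\ge1}\big(1-\psi(j/\kappa)\big)_+ .$$

Then (1) reads $Q=s^{E(\kappa)}$. All limits are as $s\to\infty$, and the other parameters may depend on $s$.

**Ramp search.** Measure losses in units of $\omega$, so that $\Delta=1/\kappa$. For $\varepsilon\in(0,1/3]$, set

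$$K=\lceil12\kappa\rceil,\qquad J=\lfloor13/\varepsilon\rfloor+1,\qquad x_j=(j/\kappa-3\varepsilon)_+,$$

$$S=\sum_{j\ge1}(1-\psi(x_j))_+,\qquad W=s^{S+3\varepsilon\kappa},\qquad \eta=s^{-\psi(\varepsilon)/(2J^2)}.$$

For each vertex $w\ne v_0$, phase $p\ge0$ and index $i\in\{p-1,\dots,p+J-2\}$, toss an independent coin that shows tails with probability $\eta$. The vertex $w$ *passes test $(p,i)$* if $Y_w\le-i\varepsilon$ and this coin shows heads.

> **Algorithm 1: Ramp search**
>
> 1. Evaluate $v_0$. Shift all losses and observations so that $Y_{v_0}=-\varepsilon/2$. Set $L_0=\{v_0\}$.
> 2. For phases $p=0,1,2,\dots$:
>    - **i.** Let $B_0$ consist of the one-vertex paths in $L_p$.
>    - **ii.** For $j=1,\dots,K$, evaluate all neighbors of the endpoints of paths in $B_{j-1}$. The $j$th step of a path *fails* if its new vertex fails test $(p,i_j)$, where $i_j=p-1+\lfloor j/(\varepsilon\kappa)\rfloor$. Let $B_j$ contain all one-step extensions of paths in $B_{j-1}$ that repeat no vertex, do not enter $v_0$, and have at most $\varepsilon\kappa$ failed steps. Leave this loop if $|B_j|>W$.
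>    - **iii.** If the last $B_j$ is empty, stop. Otherwise draw a uniformly random path from it, and let $L_{p+1}$ be its vertex set.

## 4 Theoretical characterization

We state the results with proof sketches. Complete proofs are in Appendix A.

**Theorem 4.1 (upper bound).** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Suppose $1\le\kappa\le s^{o(1)}$ and $D\le s^{o(\kappa)}$. On every search space and every instance of depth at most $D$, ramp search finds a solution within $s^{(1+\delta)E(\kappa)}$ evaluations with probability $1-o(1)$. The error term is uniform over search spaces and instances.*

**Proof sketch.** We maintain that $L_p$ contains a vertex of loss at most $-p\varepsilon$. The true descent from this vertex survives the tests. A path with no vertex of loss at most $-(p+1)\varepsilon$ survives only by luck. There are far fewer than $W$ such paths, and none reaches length $K$. So whether the beam overflows or reaches length $K$, a random survivor very likely makes progress.

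The main obstacle is that $L_p$ depends on noise that will be tested again. The coins handle this. Any earlier failure could have been caused by a coin, so the history cannot make a large positive error likely at any vertex. ∎

The proof uses only independence and upper bounds on the two tails. It therefore also covers architecture-dependent noise laws whose tails are dominated by those of $\xi$.

**Theorem 4.2 (lower bound).** *Consider a Hamming graph, with $1\le\kappa\le s^{o(1)}$ and $\kappa<D\le d/2$. Fix $\delta>0$.*

*(a) For every algorithm making at most $s^{(1-\delta)E(\kappa)}$ evaluations, there is an instance of depth at most $D$ on which it finds a solution with probability $o(1)$.*

*(b) For every algorithm making at most $s^{(1-\delta)E(\kappa/2)}$ evaluations, there is such an instance that is unimodal.*

*In both cases the only solution has loss $\ell(v_0)-D\Delta$, and with probability $1-o(1)$ the algorithm evaluates nothing with loss below $\ell(v_0)-\omega$.*

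**Proof sketch.** Hide a random descending path in a plateau, or in a cone for (b). Its $k$th vertex has about $s^k$ possible locations. A change of measure shows that the earlier vertices reduce this uncertainty by a factor of at most about $\prod_{j<k}s^{\psi(j/\kappa)}$. In the cone, the path separates from its surroundings twice as fast. ∎

Theorems 4.1 and 4.2(a) establish (1). For Gaussian noise, they also give the value of retraining.

**Corollary 4.3.** *Let the noise be $\mathcal N(0,\sigma^2)$, so that $\kappa=(1+o(1))\sigma\sqrt{2\log s}/\Delta$. Allow up to $m\le s^{o(1)}$ independent trainings per architecture, and put $\kappa_m=\kappa/\sqrt m$. On a Hamming graph, suppose $1\le\kappa_m\le s^{o(1)}$ and $\kappa_m<D\le\min\{d/2,s^{o(\kappa_m)}\}$. Let $T^*$ be the least number of trainings with which some algorithm finds a solution with probability at least $1/2$ on every instance of depth at most $D$. Then*

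$$\log_sT^*=(1+o(1))\Big[1+\sum_{1\le j\le\kappa_m}\Big(1-\frac{j^2}{\kappa_m^2}\Big)\Big]. \tag{2}$$

*For fixed $\sigma/\Delta$ and $m$, this gives $\log T^*=\big(\frac{2\sqrt2}{3}+o(1)\big)\frac{\sigma}{\Delta\sqrt m}(\log s)^{3/2}$.*

The exponent in (2) takes the following values.

| $\kappa$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| One seed | 1.75 | 2.44 | 3.13 | 4.47 |
| Three seeds | 1.25 | 1.67 | 2.06 | 2.83 |

Next we show that no algorithm with a comparable budget tolerates more noise than hill-climbing.

**Theorem 4.4 (sharp threshold).** *Fix $\delta\in(0,1)$ and suppose $D\le s^{o(1)}$.*

*(a) If $\kappa\le1-\delta$, then on every instance of depth at most $D$, hill-climbing finds a solution within $O(sD/\delta)$ evaluations with probability $1-o(1)$.*

*(b) If $\kappa\ge1+\delta$, then in the setting of Theorem 4.2, every algorithm making at most $s^{1+\delta/3}$ evaluations succeeds with probability $o(1)$ on some instance.*

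**Proof sketch.** The best observed neighbor benefits from an error of at most about $\omega$, while the truly best neighbor has a typical error. If $\omega<\Delta$, every move therefore lowers the true loss. Part (b) follows from $E(\kappa)\ge2-1/\kappa$. ∎

Ramp search needs to know $\Delta$ and the noise law. Best-first search needs neither.

**Theorem 4.5 (best-first search).** *Let the noise have any continuous distribution, and let $s\ge3$ and $\delta\in(0,1)$. Choose $a,b$ with $\Pr(\xi\le a)=1/(4s)$ and $\Pr(\xi>b)\le\delta/(3(D+1))$. Put*

$$k=\lceil(b-a)/\Delta\rceil,\qquad \Lambda=\lceil2k+2\log(6(D+1)/\delta)\rceil .$$

*On every instance of depth at most $D$, with probability at least $1-\delta$, best-first search finds a $\Delta$-local minimum of loss at most $\ell(v_0)+k\Delta$ within $4(D+1)\Lambda(8s^2)^{k+1}$ expansions.*

**Proof sketch.** If the truly best vertex waits a long time to be expanded, then many vertices within $k\Delta$ of its loss have been expanded. Their improving neighbors are evaluated, and a fraction of those look good enough to be expanded too. Each level of this cascade loses a factor $8s^2$, and $k+1$ levels produce a new best vertex. ∎

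For regular noise, $\kappa\ge1$, polynomial $D$ and $\delta=1/s$, we may take $k=O(\kappa)$. Best-first search then finds the global minimum of every unimodal instance within $s^{O(\kappa)}$ evaluations. Since $E(\kappa/2)\ge\kappa/4$, Theorem 4.2(b) shows that this exponent has the optimal order.

**Discussion.** The same exponent governs returning a good architecture. The proof of Theorem 4.1 uses at most $s^{5\kappa}$ evaluations, so with high probability all their errors are at most $6\kappa\omega$ in absolute value. The best observed vertex then has true loss at most $12\kappa\omega$ above that of a solution. When $D>13\kappa^2$, the last sentence of Theorem 4.2 rules out this guarantee at any smaller exponent, counting the output as one more evaluation.

These results are asymptotic and worst-case, and are not numerical predictions for a particular benchmark. The hard instances contain large jumps between some neighbors, so smooth landscapes may be easier. For unimodal instances our bounds do not quite match: the exponent lies between $E(\kappa/2)$ and $E(\kappa)$, a factor of two for large $\kappa$.

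## 5 Conclusion

We determined the exponent by which persistent noise raises the cost of local search. On short descents with small noise, hill-climbing suffices. Above a sharp threshold, every algorithm pays more, and at a fixed Gaussian noise level the cost is superpolynomial in the neighborhood size. Averaging $O(\log s)$ independent seeds, when that many are available, brings the problem back below the threshold. This gives a worst-case justification for the advice of White et al. to denoise the training pipeline. The exact exponent for unimodal landscapes remains open.

## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- M. Ajtai, J. Komlós, E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 1982.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- D. Aldous, U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.
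- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
- M. Asai. Expected-case behavior of greedy best first search. arXiv:2612.04456, 2026.
- L. Boczkowski, U. Feige, A. Korman, Y. Rodeh. Searching trees with permanently noisy advice: walking and query algorithms. arXiv:1611.01403, 2016.
- S. Brânzei, D. Choo, N. Recker. The sharp power law of local search on expanders. arXiv:2305.08269, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- T. Friedrich, T. Kötzing, F. Neumann, A. Radhakrishnan. Theoretical study of optimizing rugged landscapes with the cGA. arXiv:2211.13801, 2022.
- A. Hassidim, Y. Singer. Submodular optimization under noise. *COLT*, 2017.
- R. Karp, J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 1983.
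- J. Lengler, L. Schiller, O. Sieberling. Plus strategies are exponentially slower for planted optima of random height. arXiv:2404.09687, 2024.
- J. Neidhart, I. Szendro, J. Krug. Adaptation in tunably rugged fitness landscapes: the Rough Mount Fuji model. *Genetics*, 2014.
- S.-C. Park, J. Neidhart, J. Krug. Greedy adaptive walks on a correlated fitness landscape. *J. Theor. Biol.*, 2016.
- J. Pearl. *Heuristics*. Addison-Wesley, 1984.
- C. White, S. Nolen, Y. Savani. Exploring the loss landscape in neural architecture search. *UAI*, 2021. arXiv:2005.02960.

## A Details from Section 4

### A.1 Basic facts

Except in A.6, we use units in which $\omega=1$. Then $\Pr(\xi>x)=\Pr(\xi<-x)=\frac12s^{-\psi(x)}$ for $x\ge0$. Let $f$ be the noise density. The survival function of a log-concave density is log-concave, so $\psi$ is convex, with $\psi(0)=0$ and $\psi(1)=1$. We use four consequences.

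- **(F1)** $\psi(tx)\ge t\psi(x)$ for $t\ge1$. In particular, $\psi(x)\le x$ on $[0,1]$ and $\psi(x)\ge x$ for $x\ge1$.
- **(F2)** For $0<x\le1$, regularity gives $\psi(x)\ge C_0^{-\lceil\log_2(1/x)\rceil}$, a bound independent of $s$. Also, $\psi$ is $C_0^2$-Lipschitz on $[0,2]$, because its slope there is at most $\psi(3)-\psi(2)\le\psi(4)\le C_0^2$.
- **(F3)** $f(x)\ge f(0)s^{-\psi(x)}$ for $x\ge0$, because $f(x)/\Pr(\xi>x)$ is nondecreasing.
- **(F4)** $\max\{1,\kappa/2\}\le E(\kappa)\le1+\kappa$. The lower bound uses $E(\kappa)\ge\sum_{j\ge0}(1-j/\kappa)_+\ge\kappa/2$.

For a sum $X$ of independent indicators with mean $\mu$, we use the Chernoff bounds $\Pr(X\le\mu/2)\le e^{-\mu/8}$, $\Pr(X\ge2\mu)\le e^{-\mu/3}$, and $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mu$.

The next lemma avoids a union bound over the whole search space.

**Lemma A.1.** *Let $(X_\alpha,\mathcal E_\alpha)$ be a fixed family, where $X_\alpha\subseteq A$ and the event $\mathcal E_\alpha$ depends only on the noise in $X_\alpha$. Consider an algorithm making at most $T$ evaluations. The probability that, for some $\alpha$, it evaluates a vertex of $X_\alpha$ and $\mathcal E_\alpha$ occurs is at most*

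$$T\max_{w\in A}\sum_{\alpha:\,w\in X_\alpha}\Pr(\mathcal E_\alpha).$$

**Proof.** Condition on the algorithm's randomness and its first $t-1$ answers. This determines its next query $w$. If this query is the first to touch $X_\alpha$, the noise in $X_\alpha$ still has its original law, so $\mathcal E_\alpha$ has its unconditional probability. Sum over these $\alpha$, and then over $t\le T$. ∎

### A.2 Proof of Theorem 4.1

Fix $\varepsilon$. Below, $c$ denotes positive constants depending only on $\varepsilon$ and $C_0$, and $s$ is sufficiently large.

By (F2), $|\xi_{v_0}|\le\varepsilon/2$ with probability $1-o(1)$. Condition on such a value of $\xi_{v_0}$ throughout. The shift in step 1 is now deterministic, and $-\varepsilon\le\ell(v_0)\le0$.

**Cost.** Run at most $P=\lceil D/(\varepsilon\kappa)\rceil+2=s^{o(\kappa)}$ phases. We have $K\le13\kappa$ and $|L_p|\le K+1\le W$. Every beam that is extended has at most $W$ paths. The number of evaluations is therefore at most

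$$T=1+PKsW=s^{1+S+3\varepsilon\kappa+o(\kappa)}.$$

Only indices $j<2\kappa$ contribute to $S$. Hence $S\le2\kappa$, and (F2) gives $1+S\le E(\kappa)+6C_0^2\varepsilon\kappa$. It follows that

$$T\le s^{5\kappa}\qquad\text{and}\qquad T\le s^{E(\kappa)+(6C_0^2+4)\varepsilon\kappa}. \tag{3}$$

By (F4), the second bound is at most $s^{(1+\delta)E(\kappa)}$ when $\varepsilon$ is small enough.

**Paths that make no progress.** In phase $p$, call a vertex $w\ne v_0$ *high* if $\ell(w)>-(p+1)\varepsilon$. Call a path $(w_0,\dots,w_j)$ *false* if $w_1,\dots,w_j$ are all high.

**Lemma A.2.** *Fix $p<P$. With probability at least $1-2s^{-\kappa}$, every beam built in phase $p$ contains at most $Ws^{-\varepsilon\kappa}$ false paths, and $B_K$, if built, contains none.*

**Proof.** Call a high vertex $w$ *$j$-lucky* if $Y_w\le-i_j\varepsilon$. This requires

$$\xi_w<-\big(\lfloor j/(\varepsilon\kappa)\rfloor-2\big)\varepsilon\le-(j/\kappa-3\varepsilon),$$

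so it has probability at most $s^{-\psi(x_j)}$.

Put $\mu_j=s^{(1-\psi(x_j))_+}\geq1$ and $M=s^{\varepsilon/26}$. For each $u\in A$ and $j\le K$, the event that $N(u)\setminus\{v_0\}$ contains at least $M\mu_j$ $j$-lucky vertices has probability at most $2^{-M}$. By symmetry of $N$, each vertex lies in at most $s$ neighborhoods. By Lemma A.1, the probability that the algorithm touches a neighborhood where one of these events occurs is at most $TsK2^{-M}$. This is at most $s^{-\kappa}$, because $\kappa=s^{o(1)}$.

Suppose this does not happen. To count false paths in $B_j$, choose the first vertex, then the set of failed steps, then the successive vertices. A failed step has at most $s$ choices. A passed step number $h$ has at most $M\mu_h$ choices. The count is at most

$$(K+1)\,2^K\,s^{\varepsilon\kappa}\,M^K\,s^S\le s^{S+2\varepsilon\kappa}=Ws^{-\varepsilon\kappa},$$

since both $M^K$ and $(K+1)2^K$ are at most $s^{\varepsilon\kappa/2}$.

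For the last claim, fix a path $w_1,\dots,w_K$ of distinct high vertices. Consider the event that $w_j$ is $j$-lucky for all but at most $\varepsilon\kappa$ indices. At least $6\kappa$ indices satisfy $6\kappa\le j\le K$, and each of them has $\psi(x_j)\ge5$ by (F1). At least $5\kappa$ of these indices must be lucky, so the event has probability at most $2^Ks^{-25\kappa}$. Each vertex lies on at most $Ks^K$ such paths. By Lemma A.1 and (3), the probability that $B_K$ contains a false path is at most

$$s^{5\kappa}\cdot Ks^{13\kappa}\cdot2^Ks^{-25\kappa}\le s^{-\kappa}.\qquad∎$$

**The true descent.** Let $\mathcal F_p$ be generated by the outcomes of *all* tests of phases before $p$, at all vertices, together with the independent random seeds used in step iii of those phases. After step 1, the algorithm uses observations only through tests, so $L_p$ is $\mathcal F_p$-measurable. The test outcomes at a vertex depend only on its own noise and coins. Hence the noise values at different vertices remain independent given $\mathcal F_p$.

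**Lemma A.3.** *Let $w\ne v_0$, and let $i$ be an index of phase $p$ with $\ell(w)\le-(i+1)\varepsilon$. Then*

$$\Pr\big(w\text{ fails test }(p,i)\mid\mathcal F_p\big)\le2\eta .$$

**Proof.** Partition the possible values of $Y_w$ by the events

$$H_0=\{Y_w\le-i\varepsilon\},\qquad H_t=\{-(i-t+1)\varepsilon<Y_w\le-(i-t)\varepsilon\}\quad(t\ge1).$$

We have $\Pr(H_0)\ge1/2$. For $t\geq1$, the event $H_t$ implies $\xi_w>t\varepsilon$, so $\Pr(H_t)\le\frac12s^{-t\psi(\varepsilon)}$ by (F1).

Let $o$ be the vector of earlier test outcomes at $w$, and fix $t\ge1$. Under both $H_0$ and $H_t$, the tests of index at most $i-t$ are decided by their coins alone. Under $H_t$, all other earlier tests fail. Their indices lie between $p-t$ and $p+J-3$, and each index belongs to at most $J$ phases, so there are at most $tJ^2$ of them. Under $H_0$, these tests all fail whenever their coins show tails. Therefore

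$$\Pr(o\mid H_0)\ge\eta^{tJ^2}\Pr(o\mid H_t).$$

Bayes' rule and the definition of $\eta$ give

$$\Pr(H_t\mid o)\le\frac{\Pr(H_t)}{\Pr(H_0)}\,\eta^{-tJ^2}\le\big(s^{-\psi(\varepsilon)}\eta^{-J^2}\big)^t=\eta^{tJ^2}\le\eta^{2t}.$$

By (F2), $\eta\le s^{-c}\le1/2$. Summing over $t\ge1$ yields $\Pr(Y_w>-i\varepsilon\mid\mathcal F_p)\le\eta$. The new coin adds at most $\eta$. ∎

**Completing the proof.** Call $L_p$ *valid* if it contains a vertex of loss at most $-p\varepsilon$. The list $L_0$ is valid.

Suppose $L_p$ is valid, and let $u_0$ be a vertex of least loss in it. Then $\ell(u_0)\le\ell(v_0)$: for $p=0$ we have $u_0=v_0$, and for $p\ge1$ we have $-p\varepsilon\le-\varepsilon\le\ell(v_0)$. As long as $u_j$ is not a $\Delta$-local minimum and $j<K$, let $u_{j+1}$ be its neighbor of least loss. Break all ties by a fixed rule.

This descent is $\mathcal F_p$-measurable. Its vertices are distinct, and $u_j\neq v_0$ for $j\geq1$. Moreover,

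$$\ell(u_j)\le-p\varepsilon-j/\kappa\le-(i_j+1)\varepsilon .$$

By Lemma A.3 and conditional independence, the probability that more than $\varepsilon\kappa$ of its steps fail is at most

$$(2K\eta)^{\lfloor\varepsilon\kappa\rfloor+1}\le s^{-c\kappa}.$$

Assume that at most $\varepsilon\kappa$ steps fail and that the conclusion of Lemma A.2 holds. Let $B_j$ be the last beam of the phase. Every prefix of the descent with at most $j$ steps belongs to the corresponding beam. If the descent reaches a $\Delta$-local minimum within $j$ steps, a solution has been evaluated. Otherwise $B_j$ is nonempty, and one of two cases holds:

- $j=K$, and no path in $B_j$ is false.
- $|B_j|>W$, and the sampled path is false with probability at most $s^{-\varepsilon\kappa}$.

If the sampled path is not false, then $L_{p+1}$ is valid.

A union bound over the $P=s^{o(\kappa)}$ phases shows that, with probability $1-o(1)$, either a solution is found or $L_P$ is valid. The latter is impossible, because

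$$-P\varepsilon\le-D/\kappa-2\varepsilon<\ell(v_0)-D\Delta\le\min\ell.\qquad∎$$

### A.3 Proof of Theorem 4.2

Write $|v|$ for the Hamming distance from $v_0$. Generate a path $\gamma_0=v_0,\gamma_1,\dots,\gamma_D$ by changing $D$ distinct, uniformly chosen coordinates in random order, each to a uniformly chosen new symbol. Then $\gamma_j$ is uniform on the sphere of radius $j$.

Fix a small $\varepsilon\in(0,1/2]$, and define a background loss $\ell_0$ as follows.

- For (a), put $\ell_0(v_0)=0$ and $\ell_0(v)=\varepsilon$ elsewhere. Set $\kappa'=\kappa$.
- For (b), put $\ell_0(v)=\Delta|v|$. Set $\kappa'=\kappa/2$.

The instance $\ell_\gamma$ has $\ell_\gamma(\gamma_j)=-j\Delta$ and agrees with $\ell_0$ off the path. It has depth at most $D$, and its only solution is $\gamma_D$. In (b), every vertex off the path improves by at least $\Delta$ on moving toward $v_0$, so the instance is unimodal. In both cases,

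$$0\le g_j:=\ell_0(\gamma_j)-\ell_\gamma(\gamma_j)\le j/\kappa'+\varepsilon .$$

Let $k=\lfloor\kappa'\rfloor+1\le D$. Consider an algorithm making at most $T$ evaluations, and let $\mathcal H_\gamma$ be the event that it evaluates one of $\gamma_k,\dots,\gamma_D$. All other vertices have loss at least $-\kappa\Delta=-1$. It therefore suffices to show that $\mathcal H_\gamma$ has probability $o(1)$ for some $\gamma$.

Let $P_\gamma$ and $P_0$ be the joint laws of $(Y_v)_{v\in A}$ and the algorithm's randomness under $\ell_\gamma$ and $\ell_0$. Let $P'_\gamma$ be the law when only $\gamma_1,\dots,\gamma_{k-1}$ are lowered. With the same noise and randomness, the runs under $P_\gamma$ and $P'_\gamma$ agree until $\mathcal H_\gamma$ occurs. Thus $P_\gamma(\mathcal H_\gamma)=P'_\gamma(\mathcal H_\gamma)$.

In terms of the errors under $P'_\gamma$, the likelihood ratio is

$$\frac{dP'_\gamma}{dP_0}=\prod_{j=1}^{k-1}\frac{f(\xi_{\gamma_j})}{f(\xi_{\gamma_j}-g_j)}.$$

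These $k-1$ errors all lie in $[-\varepsilon,\varepsilon]$, except with probability at most $ks^{-\psi(\varepsilon)}=o(1)$. The density $f$ is symmetric and nonincreasing on $[0,\infty)$. On this event, (F3) and (F2) therefore bound the ratio by

$$\prod_{j=1}^{k-1}s^{\psi(j/\kappa'+2\varepsilon)}\le Z:=s^{\,k-E(\kappa')+2C_0^2\varepsilon\kappa'},$$

where we used $E(\kappa')=k-\sum_{j=1}^{k-1}\psi(j/\kappa')$. Hence $P_\gamma(\mathcal H_\gamma)\le o(1)+Z\,P_0(\mathcal H_\gamma)$.

Under $P_0$, the run is independent of $\gamma$. For $k\le j\le d/2$, the sphere of radius $j$ has size

$$\binom dj(q-1)^j\ge\binom dk(q-1)^k\ge(s/k)^k .$$

Each query lies on only one sphere, so it hits $\{\gamma_k,\dots,\gamma_D\}$ with probability at most $(k/s)^k$. Averaging over $\gamma$ gives

$$\mathbb E_\gamma P_\gamma(\mathcal H_\gamma)\le o(1)+T\,k^k\,s^{-E(\kappa')+2C_0^2\varepsilon\kappa'}.$$

By (F4), $\kappa'\le2E(\kappa')$ and $k^k=s^{o(E(\kappa'))}$. If $T\le s^{(1-\delta)E(\kappa')}$ and $\varepsilon\le\delta/(8C_0^2)$, the right side is $o(1)$. Some fixed $\gamma$ satisfies the same bound. ∎

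### A.4 Proof of Corollary 4.3

For the upper bound, train each queried architecture $m$ times and average. This replaces $\sigma$ by $\sigma/\sqrt m$, leaves $\psi$ unchanged, and multiplies the cost by $m=s^{o(1)}$.

For the lower bound, reveal all $m$ values for the price of one training. Their deviations from their mean are independent of that mean and have a law that does not depend on $\ell$. An algorithm given only the mean can simulate them. Theorems 4.1 and 4.2(a) now give $\log_sT^*=(1+o(1))E(\kappa_m)$.

For Gaussian noise, $I(t)\sim t^2/(2\sigma^2)$ as $t/\sigma\to\infty$. Hence $\omega\sim\sigma\sqrt{2\log s}$ and $\psi(x)\to x^2$. By monotonicity, the convergence is uniform on $[0,1]$. So $E(\kappa_m)$ differs from the bracket in (2) by $o(\kappa_m)$, which proves (2). The bracket is $(2/3+o(1))\kappa_m$ as $\kappa_m\to\infty$, which gives the last claim. ∎

### A.5 Proof of Theorem 4.4

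(a) Put $h=\delta/4$, and consider the first $n=\lceil2D/\delta\rceil+1=s^{o(1)}$ iterations. Mark $v_0$. In each iteration, also mark a vertex of least true loss among those newly evaluated. Each marked vertex is determined before its noise is revealed. By (F1) and (F2), except with probability

$$(1+sn)s^{-1-h}+(n+1)s^{-\psi(h)}=o(1),$$

every evaluated vertex has error at least $-1-h$, and every marked vertex has error at most $h$.

Since $\Delta=1/\kappa\ge1/(1-\delta)$, we have $\Delta-1-2h\ge\delta\Delta/2$. Suppose the current vertex $v$ is not a $\Delta$-local minimum. After $N(v)$ is evaluated, the least true loss seen so far is at most $\ell(v)-\Delta$, and it is attained at a marked vertex $w$. Thus

$$Y_w\le\ell(v)-\Delta+h<\ell(v)-1-h\le Y_v .$$

Before this iteration, $v$ had the smallest observation. So $w$ is a newly evaluated neighbor, and hill-climbing moves to some $v'$ with $Y_{v'}\le Y_w$. Then

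$$\ell(v')\le Y_w+1+h\le\ell(v)-\delta\Delta/2 .$$

This can happen at most $2D/\delta$ times. The first $\Delta$-local minimum visited is a solution, since the true loss has decreased until then.

(b) By (F1), $E(\kappa)\ge2-\psi(1/\kappa)\ge2-1/\kappa\ge1+\delta/2$. Apply Theorem 4.2(a) with a sufficiently small constant in place of $\delta$. ∎

### A.6 Proof of Theorem 4.5

The definitions imply $b>a$, so $k\ge1$. Put

$$z_i=\ell(v_0)-i\Delta,\qquad n_j=\Lambda(8s^2)^j,\qquad T=4(D+1)n_{k+1}.$$

Time counts expansions, and we regard $v_0$ as evaluated by expansion $0$. Neighbors are evaluated in a fixed order. Call a vertex *lucky* if its error is at most $a$. We use three events.

- **(G1)** For $0\le i\le D$, the first evaluated vertex of loss at most $z_i$, if there is one, has error at most $b$.
- **(G2)** For $-k\le i\le D$ and $1\le j\le k+1$, the first $n_j$ evaluated vertices of loss at most $z_i$, if there are that many, include at least $n_j/(8s)$ lucky ones.
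- **(G3)** For $0\le t\le T$ and $n\ge n_1$, expansions $t,\dots,t+n-1$ newly evaluate at most $n/2$ lucky vertices.

Whether the next new vertex belongs to any of these groups is determined before its noise is revealed. The errors in each group therefore form an initial segment of an i.i.d. sequence.

Event (G1) fails with probability at most $\delta/3$. Event (G2) fails with probability at most

$$(D+k+1)\sum_{j\ge1}e^{-n_j/(32s)}\le2(D+k+1)e^{-\Lambda/2}\le\delta/3 .$$

In (G3), each count is dominated by a binomial variable with parameters $sn$ and $1/(4s)$. The failure probability is at most

$$(T+1)\sum_{n\ge n_1}e^{-n/12}\le65(D+1)\Lambda(8s^2)^{k+1}e^{-2s^2\Lambda/3}\le\delta/3 .$$

The last step uses $D+1\le\delta e^{\Lambda/2}/6$, $k+1\le\Lambda/2$, $33\Lambda\le e^\Lambda$ (as $\Lambda\ge6$), and $\frac32+\frac12\log(8s^2)\le\frac23s^2$ for $s\ge3$.

Assume (G1)–(G3). Suppose, for a contradiction, that no $\Delta$-local minimum of loss at most $z_{-k}$ is evaluated by time $T$. The search cannot run out of vertices before then, since it would have evaluated the minimum of the component of $v_0$. All times below are at most $T$.

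**Claim 1.** *Let $n\ge n_1$. Suppose a vertex with $Y\le y$ is evaluated by time $t$ and is still unexpanded at time $t+n$. Then by time $t+n$, at least $n/2$ vertices of loss at most $y-a$ have been expanded.*

Expansions $t+1,\dots,t+n$ all select vertices with $Y\le y$. Extend this run backward as far as possible, obtaining expansions $t'+1,\dots,t'+n'$ with $n'\ge n$. Either $t'=0$, or expansion $t'$ selected a vertex with $Y>y$, in which case no vertex with $Y\le y$ was then waiting. So all $n'$ vertices of the run were first evaluated by expansions $t',\dots,t'+n'-1$. By (G3), at least half of them are not lucky, and those have loss below $y-a$.

**Claim 2.** *Let $-k\le i\le D$ and $1\le j\le k+1$. If $n_j$ vertices of loss at most $z_i$ are evaluated by time $t$, then $n_{j-1}$ vertices of loss at most $z_{i+1}$ are evaluated by time $t+n_j$.*

By (G2), at least $n_j/(8s)$ of these vertices have $Y\le z_i+a$. Either all of those are expanded by time $t+n_j$, or Claim 1 applies with $y=z_i+a$. In both cases, at least $n_j/(8s)$ vertices of loss at most $z_i$ have been expanded. None is a $\Delta$-local minimum, so each has an evaluated neighbor of loss at most $z_{i+1}$. A vertex is a neighbor of at most $s$ others. This gives at least $n_j/(8s^2)=n_{j-1}$ distinct vertices.

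Now let $0\le i\le D$, and suppose a vertex of loss at most $z_i$ has been evaluated by time $t$. By (G1), the first such vertex has $Y\le z_i+b$. There are two cases.

- It is expanded by time $t+2n_{k+1}$. Then a vertex of loss at most $z_{i+1}$ has been evaluated.
- It is not. Then Claim 1 gives $n_{k+1}$ evaluated vertices of loss at most $z_i+b-a\le z_{i-k}$. Applying Claim 2 $k+1$ times yields a vertex of loss at most $z_{i+1}$ within another $\sum_{j=1}^{k+1}n_j\le2n_{k+1}$ expansions.

Each level thus takes at most $4n_{k+1}$ expansions. Starting from $v_0$, by time $T$ the search has evaluated a vertex of loss at most $z_{D+1}<\min\ell$. This is a contradiction. ∎
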